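# Momentum Can Diverge on Every Shuffle of the Data (but converges if you sample with replacement)

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. (2020) prove that AMSGrad with constant momentum $\beta$ converges quickly on smooth convex problems satisfying interpolation, using a step-size proportional to $1-\beta$. For SGD with momentum and independent sampling, this factor is known to be unnecessary. We show that it cannot be removed when the data are visited in shuffled passes, and determine how far it can be relaxed. We construct a finite-dimensional interpolating problem, with condition number arbitrarily close to one, on which SGD with momentum diverges exponentially for *every* sequence of permutations. The step-size is only $O\big((1-\beta)\log^2\frac1{1-\beta}\big)/L$, and the same method converges when sampling with replacement. A matching convergence theorem for random reshuffling shows that this threshold, including the squared logarithm, is tight for every fixed condition number greater than one. The lower bound also limits AMSGrad with conservative line-search or Polyak step-sizes.

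## 1 Introduction

Stochastic momentum methods are usually analyzed under independent sampling, but are usually run by shuffling the data before each pass. Without momentum, this difference is harmless for stability. On smooth convex problems, random reshuffling has guarantees at least as good as those of SGD (Liu, 2026). Under interpolation, SGD with step-size $1/L$ converges for any sequence of permutations.

The analysis of Vaswani et al. (2020) raises the question of whether the same is true with momentum. Their guarantees for AMSGrad restrict the step-size, the Polyak parameter or the momentum, and they attribute the last restriction to their proof technique. Their key argument (their Proposition 3) takes expectations only at the end, so it does not use independence to establish stability. One might therefore hope to remove the restrictions by using the randomness of a shuffle, or by choosing good permutations. We show that neither is possible.

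### 1.1 Background and Contributions

**Divergence of momentum.** With independent sampling, heavy-ball SGD converges under interpolation for $\eta L\le 1/2$ and every $\beta$, in the parameterization of Eq. (1) below (Sebbouh et al., 2021; Oikonomou and Loizou, 2025). Deterministic counterexamples (Lessard et al., 2016; Goujaud et al., 2025) need larger steps. The closest earlier work is that of Banman et al. (2022), who show that a periodically shifting data stream can cause divergence through resonance. That mechanism relies on a particular ordering of the data.

*Contribution.* In Section 3.1, we give one problem on which all without-replacement orders diverge, at a step-size for which $\eta L\to0$ as $\beta\to1$. This includes random reshuffling, a single shuffle, and adaptively designed orders (Lu et al., 2022). To our knowledge, it is the first such separation from independent sampling.

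**Convergence under shuffling.** Existing guarantees for shuffled momentum methods (Tran et al., 2021; Qiu et al., 2024) cover non-convex problems, with step-sizes that shrink as the pass gets longer.

*Contribution.* In Section 3.2, we prove linear convergence under random reshuffling, for any number of examples, up to a constant multiple of the step-size in our counterexample.

**AMSGrad and adaptive step-sizes.** Vaswani et al. (2020) use the constant step-size $\frac{1-\beta}{1+\beta}\frac{a_{\min}}{2L}$, a stochastic Polyak step-size (SPS) with $c=\frac{1+\beta}{1-\beta}$, or a stochastic line-search (SLS) with $\beta<1/5$.

*Contribution.* In Section 4, we show that under shuffling the first two choices can be improved by at most a factor $O(\log^2\frac1{1-\beta})$. We also show that no fixed Armijo parameter is safe for all $\beta$.

## 2 Problem formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Let $\mathcal P(L,\kappa)$ be the class of such problems, with any finite $n$ and $d$, in which every $f_i$ is $L$-smooth, is $(L/\kappa)$-strongly convex, and is minimized at a common point $w^*$. Thus interpolation holds exactly. Here $\kappa$ describes the losses rather than the preconditioner.

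Starting from $m_0=0$, the update is
$$m_t=\beta m_{t-1}+(1-\beta)\nabla f_{i_t}(w_t),\qquad w_{t+1}=w_t-\eta_tA_t^{-1}m_t. \tag{1}$$
We write $h=1-\beta$ and $\bar w_T=\frac1T\sum_{t=1}^Tw_t$. Except in Section 4, we take $A_t=I$ and $\eta_t=\eta$, which gives
$$w_{t+1}-(1+\beta)w_t+\beta w_{t-1}=-\eta h\nabla f_{i_t}(w_t),\qquad w_0=w_1. \tag{2}$$

Pass $r$ consists of the steps $(r-1)n<t\le rn$. An index sequence is a *shuffled order* if each pass is a permutation of $\{1,\dots,n\}$. *Random reshuffling* draws these permutations independently and uniformly.

The following baselines are variants of the arguments of Vaswani et al. (2020), and of Ghadimi et al. (2015) and Sebbouh et al. (2021), respectively.

**Proposition 1.** *Consider a problem in $\mathcal P(L,\kappa)$.*

*(a) If $\eta L<2\frac{1-\beta}{1+\beta}$, then for every index sequence, $\|w_t-w^*\|\le\|w_1-w^*\|$ and $w_t\to w^*$.*

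*(b) If $\eta L\le1/2$ and the indices are independent and uniform, then*
$$\mathbb E[f(\bar w_T)-f^*]\le\frac1T\Big(\frac{\|w_1-w^*\|^2}{\eta}+\frac{2\beta}{1-\beta}\big(f(w_1)-f^*\big)\Big).$$

## 3 Shuffling with a constant step-size

### 3.1 Divergence for every shuffled order

**Theorem 1.** *For every $\kappa>1$ there are $C_\kappa,b_\kappa>0$ and $\beta_\kappa<1$ with the following property. For every $\beta\in[\beta_\kappa,1)$ and $\eta>0$, there are a problem in $\mathcal P(L,\kappa)$ with*
$$\eta L\le C_\kappa(1-\beta)\log^2\tfrac1{1-\beta},\qquad n\le\tfrac1{1-\beta},$$
*and a point $w_1\ne w^*$, such that for every shuffled order,*
$$\|w_t-w^*\|\ge b_\kappa\,\beta^{-t}\,\|w_1-w^*\|\quad\text{for all }t\ge1, \tag{3}$$
*and $f(\bar w_T)\to\infty$.*

The problem and its dimension do not depend on the order or the number of iterations. For $\beta$ close to one, Proposition 1 shows that the same problem and step-size give convergence after any one of three changes: sampling with replacement, using full gradients, or removing momentum.

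To see the mechanism, regard the iterate as a lightly damped particle. Once a component has been used, it exerts no force until the next pass. The particle can therefore move, without resistance, to a point where that component is larger. Our construction makes the iterate record which components have been used, and amplifies this record to a constant relative size. At the resulting point the used components are slightly raised, and they release this energy during the next pass.

The amplification takes about $\log(1/h)$ oscillations, each lasting about $(h\eta L)^{-1/2}$ steps. It must finish within the damping time $1/h$, which explains the threshold. The proof is in Appendix B.

### 3.2 Convergence with random reshuffling

**Theorem 2.** *For every $\kappa\ge1$ there is $c_\kappa>0$ such that the following holds. If*
$$1-\beta\le\eta L\le c_\kappa(1-\beta)\log^2\tfrac1{1-\beta},$$
*then on every problem in $\mathcal P(L,\kappa)$, random reshuffling satisfies*
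$$\mathbb E\|w_{T+1}-w^*\|^2\le4\kappa\exp\Big(-\frac{(1-\beta)T}{8\kappa}\Big)\|w_1-w^*\|^2.$$

Proposition 1(a) covers smaller step-sizes. Hence, for fixed $\kappa>1$ and $\beta\to1$, the value of $\eta L$ at which random reshuffling first fails on some problem is
$$\Theta\Big((1-\beta)\log^2\frac1{1-\beta}\Big).$$
No other rule for choosing permutations improves this order. The proof is in Appendix C.

## 4 Consequences for adaptive step-sizes

Consider diagonal AMSGrad with its preconditioner entries projected onto $[a_{\min},a_{\max}]$, as suggested by Vaswani et al. (2020). Write $g_t=\nabla f_{i_t}(w_t)$. Their conservative Armijo SLS takes the largest $\eta_t\le\eta_{t-1}$ such that
$$f_{i_t}(w_t-\eta_tA_t^{-1}g_t)\le f_{i_t}(w_t)-c\eta_t\|g_t\|_{A_t^{-1}}^2.$$
Their conservative Armijo SPS takes
$$\eta_t=\min\Big\{\eta_{t-1},\ \frac{f_{i_t}(w_t)-f_{i_t}^*}{c\|g_t\|^2_{A_t^{-1}}}\Big\}.$$

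**Corollary 1.** *Fix $\kappa>1$, $\beta\in[\beta_\kappa,1)$, $\eta_0>0$ and $0<a_{\min}\le a_{\max}$, and let $\Lambda=C_\kappa h\log^2(1/h)$. There are $n$, $d$ and $L\le\Lambda a_{\min}/\eta_0$ with the following property. For every $T$, some problem in $\mathcal P(L,\kappa)$ of this size and some $w_1\neq w^*$ make AMSGrad satisfy (3) for all $t\le T$ and every shuffled order. This holds with*

1. *the constant step-size $\eta_0$;*
2. *conservative Armijo SLS with $0<c\le1-\Lambda/2$;*
3. *conservative Armijo SPS with $0<c\le1/(2\Lambda)$.*

*If $a_{\min}=a_{\max}$, one problem works for all $T$.*

*Proof.* Apply Theorem 1 with step-size $\eta_0/a_{\min}$. Replacing $f_i$ by $\delta^2f_i(\cdot/\delta)$ and $w_1$ by $\delta w_1$ preserves the class and multiplies all iterates and gradients by $\delta$. For small $\delta$, all gradient entries up to time $T$ are below $a_{\min}$ in magnitude, so $A_t=a_{\min}I$. No rescaling is needed if $a_{\min}=a_{\max}$.

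By smoothness, the Armijo condition accepts every step-size up to $2(1-c)a_{\min}/L$, and the Polyak ratio is at least $a_{\min}/(2cL)$. Both rules therefore always return $\eta_0$. ∎

In these regimes, the ratio $\sup_t\|w_t-w^*\|/\|w_1-w^*\|$ has no bound in terms of the problem size, the conditioning and the hyper-parameters. The theorems of Vaswani et al. (2020) are not contradicted, since their parameters lie outside these regimes.

## 5 Discussion

The factor $1-\beta$ in the step-size of Vaswani et al. (2020) is necessary under shuffling, up to a squared logarithm. For unpreconditioned momentum at a fixed condition number, that logarithm is exactly what random reshuffling gains over the guarantee for arbitrary index sequences.

The result is asymptotic in $\beta$. Its constants are large, its dimension is exponential in $n$, and it uses a momentum window longer than one pass. It does not establish divergence at $\beta=0.9$. The constant in Theorem 2 depends on $\kappa$, so the exact logarithmic factor for merely convex components remains open.

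# Supplementary material

## Organization of the Appendix

| Appendix | Sampling | Conclusion | Reference |
|---|---|---|---|
| A | Arbitrary or independent | Convergence | Proposition 1 |
| B | Every shuffled order | Divergence | Theorem 1 |
| C | Random reshuffling | Linear convergence | Theorem 2 |

Throughout, we translate so that $w^*=0$ and $f_i(0)=0$, and write $g_t=\nabla f_{i_t}(w_t)$.

## A Proofs for the baselines

*Proof of Proposition 1.* (a) Let $S_t=\sum_{j\le t}h\beta^{t-j}\langle g_j,w_j\rangle$. Co-coercivity and Jensen's inequality give $\|m_t\|^2\le LS_t$. The update gives
$$\langle m_t,w_t\rangle=\beta\langle m_{t-1},w_{t-1}\rangle-\beta\eta\|m_{t-1}\|^2+h\langle g_t,w_t\rangle.$$
Unrolling and summing over $t\le T$ yields $\sum\langle m_t,w_t\rangle\ge\sum S_t-\frac{\beta\eta}h\sum\|m_t\|^2$. Therefore
$$\|w_1\|^2-\|w_{T+1}\|^2\ge\eta\Big(2-\frac{1+\beta}h\eta L\Big)\sum_{t\le T}S_t.$$
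This bounds the iterates and shows that $\sum_t\langle g_t,w_t\rangle<\infty$. Strong convexity then gives $w_t\to0$.

(b) The point $z_t=w_t+\frac\beta h(w_t-w_{t-1})$ satisfies $z_{t+1}=z_t-\eta g_t$. By convexity and $\|g_t\|^2\le2Lf_{i_t}(w_t)$,
$$\mathbb E\|z_{t+1}\|^2\le\mathbb E\Big[\|z_t\|^2-\eta f(w_t)-\frac{2\eta\beta}h\big(f(w_t)-f(w_{t-1})\big)\Big].$$
Sum over $t$ and apply Jensen's inequality. ∎

## B Proofs for divergence

We prescribe a trajectory for every shuffled order, and then show that fixed smooth functions produce all of them. Constructing counterexamples by interpolating trajectories follows Goujaud et al. (2025). Storing past samples in the iterate appears in Koren et al. (2022), and exponential amplification of perturbations by momentum appears in Attia and Koren (2021).

For a frequency $\omega>0$, put $\alpha=1+\beta-2\sqrt\beta\cos\omega$. Define the *force* of a sequence $a=(a_t)$ by
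$$\mathcal Fa_t=-a_t-\alpha^{-1}\big(a_{t+1}-(1+\beta)a_t+\beta a_{t-1}\big). \tag{4}$$

**Proposition 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently small $\varepsilon>0$ and all $h\le h_0(\varepsilon)$. There are $n\le1/h$, a frequency with $\alpha=O_\varepsilon(h^2\log^2(1/h))$, a point $w_1\ne0$ in some $\mathbb R^d$, and functions $\phi_1,\dots,\phi_n$ with $\nabla\phi_i(0)=0$ and $C\varepsilon$-Lipschitz gradients. For every shuffled order, the solution of*
$$\mathcal Fw_t=\nabla\phi_{i_t}(w_t),\qquad w_0=w_1, \tag{5}$$
*satisfies $\|w_t\|\ge\varepsilon^3\beta^{-t}\|w_1\|$ and $\|\bar w_T\|\to\infty$.*

*Proof of Theorem 1.* Let $\delta=\frac{\kappa-1}{\kappa+1}$, choose $\varepsilon$ with $C\varepsilon\le\delta$, and set
$$f_i(w)=\frac{\alpha}{\eta h}\Big(\tfrac12\|w\|^2+\phi_i(w)\Big).$$
This problem lies in $\mathcal P(L,\kappa)$ with $\eta L=(1+\delta)\alpha/h$, and (2) becomes (5). ∎

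It remains to prove Proposition 2.

### B.1 Extension and work lemmas

**Lemma 1 (Extension).** *Suppose a family of triples $(w,\phi,q)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ satisfies, for every pair,*
$$\|q'-q\|\le M\|w'-w\|,\qquad\big|\phi'-\phi-\tfrac12\langle q+q',w'-w\rangle\big|\le M\|w'-w\|^2. \tag{6}$$
*Then some function on $\mathbb R^d$ with $5M$-Lipschitz gradient has value $\phi$ and gradient $q$ at each $w$.*

*Proof.* By the theorem of Wells (1973), in the form of Azagra et al. (2018, Theorem 3.4), data on an arbitrary set have an extension with $M'$-Lipschitz gradient whenever all pairs satisfy
$$\phi'-\phi-\tfrac12\langle q+q',w'-w\rangle\le\tfrac{M'}4\|w'-w\|^2-\tfrac1{4M'}\|q'-q\|^2.$$
Condition (6) implies this with $M'=5M$. It also ensures that coinciding points carry the same data. ∎

We call the expression inside the absolute value in (6) the *defect*.

For a sequence $a$ with $q=\mathcal Fa$, define
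$$\Omega(t,t')=\langle q_t,a_{t'}\rangle-\langle q_{t'},a_t\rangle,\qquad W_t[a]=\tfrac12\langle q_t,a_t\rangle+\tfrac12\sum_{j=1}^{t-1}\Omega(j,j+1).$$
Then $W_{t+1}-W_t=\frac12\langle q_t+q_{t+1},a_{t+1}-a_t\rangle$, so $W$ is the trapezoidal integral of the force along the sequence. Let $E[a](t,t')$ be the defect of the triples $(a_t,W_t,q_t)$ and $(a_{t'},W_{t'},q_{t'})$.

**Lemma 2 (Work).** *Let $t\le t'$, and let sums over $j$ run over $t\le j<t'$ unless indicated.*

*(a) $E[a](t,t')=\frac12\sum_j\Omega(j,j+1)-\frac12\Omega(t,t')$. Subtracting $Sa_j$ from every $q_j$, for a fixed self-adjoint $S$, leaves $\Omega$ and $E$ unchanged.*

*(b) $|E[a](t,t')|\le\big(\sum_j\|q_{j+1}-q_j\|\big)\big(\sum_j\|a_{j+1}-a_j\|\big)$, also after such a subtraction.*

*(c) Let $H_j=\langle a_{j+1}-a_j,a_j-a_{j-1}\rangle-\langle a_j,a_{j+1}-2a_j+a_{j-1}\rangle$. If $a_0=a_1=0$, then*
$$W_t[a]=\tfrac12\langle q_t,a_t\rangle-\frac1{2\alpha}\Big(H_t+h\sum_{j=1}^{t-1}H_j\Big).$$

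*Proof.* Part (a) follows by expanding the definitions. For (b), write
$$E=\sum_j\Big\langle\frac{q_j+q_{j+1}}2-\frac{q_t+q_{t'}}2,\ a_{j+1}-a_j\Big\rangle.$$
For (c), note that $H_j=\|a_j\|^2-\langle a_{j-1},a_{j+1}\rangle$. Substituting (4) gives $-\alpha\Omega(j,j+1)=H_{j+1}-\beta H_j$, which we sum. ∎

### B.2 Parameters

We choose $\varepsilon$ first, then $\theta=\theta(\varepsilon)\le1/10$ (in Lemma 4), and finally take $h$ small. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. The symbol $o(\cdot)$ refers to $h\to0$ with $\varepsilon,\theta$ fixed, uniformly over times and orders. Set
$$\rho=1/\beta,\qquad n=\lfloor\varepsilon^{10}/h\rfloor,\qquad\ell=\lceil\theta n\rceil,\qquad P=\lceil10\log n/(hn)\rceil.$$
Choose a prime $p\in(3n,6n]$, and let $\omega$ be the least multiple of $\pi/p$ that is at least $20\log n/(\varepsilon\ell)$. Then $\omega=\Theta_\varepsilon(h\log(1/h))$, and
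$$\alpha=(1+o(1))\omega^2,\qquad h=o(\omega),\qquad\omega\ell\to\infty,\qquad\rho^n=1+O(\varepsilon^{10}),\qquad\rho^{-Pn}\le n^{-10}.$$

We identify $\mathbb C$ with $\mathbb R^2$, write $\mathbf i$ for the imaginary unit, and put $\zeta=\sqrt\beta e^{\mathbf i\omega}$. For a real envelope $b$, substitution in (4) gives
$$\mathcal F(b_s\zeta^s)=-\frac{\sqrt\beta}\alpha\zeta^s\Big[\cos\omega\,(b_{s+1}-2b_s+b_{s-1})+\mathbf i\sin\omega\,(b_{s+1}-b_{s-1})\Big]. \tag{7}$$
The response to a unit force at time zero is $G_j=-\alpha\beta^{(j-1)/2}\sin(\omega j)/\sin\omega$ for $j\ge1$, and $G_j=0$ for $j\le0$. Since $p$ is prime,
$$|G_j|\lesssim\omega\ \text{ for all }j,\qquad|G_j|\gtrsim\omega/n\ \text{ for }1\le j\le3n. \tag{8}$$

### B.3 The trajectories

The iterate has four orthogonal blocks:

- a *clock*, which separates nearby times;
- a *register*, which records recent indices at a very small scale;
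- *flags*, which display the set of components left at the end of a pass;
- *batteries*, which store the energy gained in each pass.

#### Clock

Choose a finite grid $\Xi\subset[\omega,(1+\varepsilon)\omega]$ such that, for every $b\in\frac12\mathbb N$ with $b\le2/h$, each of the inequalities
$$|\sin\xi b|\ge\tfrac\varepsilon{50}\min(1,\omega b),\qquad|\cos\xi b|\ge\tfrac\varepsilon{50} \tag{9}$$
holds for at least three quarters of $\xi\in\Xi$. Such a grid exists. If $\omega b\le1$, both inequalities hold on the whole interval. Otherwise $\xi b$ ranges over an interval of length at least $\varepsilon$, and each fails on at most one fifth of it. As there are finitely many $b$, a sufficiently fine uniform grid works.

Equip $\mathbb C^\Xi$ with the root-mean-square norm. With $\zeta_+=\rho e^{\mathbf i\xi}$ and $\zeta_-=\beta^2e^{-\mathbf i\xi}$, define
$$x_t(\xi)=\omega\Big(\frac{\zeta_+^t}{\zeta_+-1}-\frac{\zeta_-^t}{\zeta_--1}\Big).$$
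Then $x_{t+1}-x_t=\omega(\zeta_+^t-\zeta_-^t)$. In particular $x_0=x_1$, and
$$\|x_t\|\lesssim\rho^t,\qquad\|x_{t+1}-x_t\|\lesssim\omega\rho^t\min(1,\omega t). \tag{10}$$
Because $\zeta_+\zeta_-=\beta$, we have $\mathcal Fx_t=\lambda x_t$ with $\lambda(\xi)=-(\zeta_++\zeta_--2\sqrt\beta\cos\omega)/\alpha$. Using $\rho+\beta^2=2\sqrt\beta+O(h^2)$ gives
$$|\operatorname{Re}\lambda|\lesssim\varepsilon,\qquad|\operatorname{Im}\lambda|\lesssim h/\omega=o(1). \tag{11}$$

**Lemma 3 (Clock separation).** *If $t\ge1$ and $1\le k=t'-t\le\varepsilon^{-3}n$, then*
$$\|x_{t'}-x_t\|\gtrsim\varepsilon^2\rho^{t'}\min(1,\omega k)\min(1,\omega t').$$
*Moreover, $\|x_t\|\gtrsim\varepsilon\rho^t$ for $t\le\varepsilon^{-3}n$.*

*Proof.* Let $a=(t+t'-1)/2\in[t'/2,t']$. Sums of at most $k$ consecutive terms $e^{\pm\mathbf i\xi j}$ are $O(\min(k,1/\omega))$. Summation by parts therefore gives
$$x_{t'}-x_t=\omega\frac{\sin(\xi k/2)}{\sin(\xi/2)}\big(\rho^te^{\mathbf i\xi a}-\beta^{2t}e^{-\mathbf i\xi a}\big)+O\big(\rho^thk\min(1,\omega k)\big).$$
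The bracket has modulus at least $\rho^t|\sin\xi a|$. If $t\ge1/h$, its modulus is also at least $\rho^t/2$. If $t<1/h$, then $a\le2/h$ and (9) applies to $a$. Applying (9) to $k/2$ as well, the main term has the claimed size on at least half of $\Xi$. The error is negligible because $hk\le\varepsilon^7\min(1,\omega t')$.

For $t\le\varepsilon^{-3}n$, we have $x_t=\frac{2\omega}{\mathbf i\xi}\cos\xi t+O(\varepsilon^7)$, and (9) gives the second claim. ∎

#### Register

This block has orthonormal real coordinates $\mathbf e_{j,i}$ for $j\in\mathbb Z/(Pn)\mathbb Z$ and $i\le n$. At step $t$, component $i$ applies the force $K_{t,i}=n^{-4}\rho^t\mathbf e_{t,i}$. The block is thus
$$u_t=\sum_{j<t}G_{t-j}K_{j,i_j},$$
and $\|u_t\|\le n^{-3}\rho^t$. If two orders differ at some step $j\in[t-3n,t)$, then
$$\|u_t-u'_t\|\ge n^{-6}\rho^t. \tag{12}$$
Indeed, by (8), step $j$ contributes $\gtrsim n^{-5}\omega\rho^t$ to coordinate $(j,i_j)$ in just one of the orders. Older contributions to that coordinate are $O(n^{-14}\omega\rho^t)$.

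#### Flags

For $r\ge1$, let $U_r$ be the set of $\ell$ indices not used in the first $n-\ell$ steps of pass $r$. Write $s=t-rn$, and define
$$B(s)=\frac{\mathbf 1\{-\ell/2\le s\le n+\ell/2\}}{(1+e^{-\varepsilon\omega s})(1+e^{-\varepsilon\omega(n-s)})},\qquad y^r_t=\varepsilon^3\rho^{rn}B(s)\zeta^s.$$
The flag block has one complex coordinate for each pair of a parity and an $\ell$-subset. We place $y^r_t$ in coordinate $(r\bmod2,U_r)$. Its force starts only after $U_r$ is determined, and flags of equal parity do not overlap in time.

We have $B\ge1/4$ on $[0,n]$. Inside its support, $|B^{(j)}|\lesssim(\varepsilon\omega)^jB$ for $j\le3$. Within three steps of either endpoint, $B\lesssim n^{-10}$. Hence (7) gives
$$|\mathcal Fy^r_t|\lesssim\varepsilon|y^r_t|+n^{-8}\rho^t. \tag{13}$$

#### Batteries

This block is $\mathbb C^P$. Battery $r\ge1$ is a sequence $z^r_t$ added to coordinate $r\bmod P$. Let $Z^r_t$ denote the total value of that coordinate, and again write $s=t-rn$.

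The battery starts with the *seed*
$$\sigma^r_t=\varepsilon^5\rho^{rn}\chi(s/\ell)\zeta^s,$$
where $\chi$ is a fixed smooth function equal to $0$ on $(-\infty,-1]$ and $1$ on $[-1/2,\infty)$. The force of the seed vanishes outside $-\ell\le s\le-\ell/2+1$.

Flags and seeds obey common bounds. Let $(a,A)$ be $(y^r,\varepsilon^3\rho^{rn})$ or $(\sigma^r,\varepsilon^5\rho^{rn})$. The $j$th differences of $a$ are $O(A\omega^j)$ for $0\le j\le3$, and its force lasts at most $2n$ steps. By (4) and Lemma 2(c),
$$|\mathcal Fa_t|\lesssim A,\qquad|a_{t+1}-a_t|+|\mathcal Fa_{t+1}-\mathcal Fa_t|\lesssim A\omega,\qquad|W_t[a]|\lesssim A^2. \tag{14}$$
Once a flag and its force have ended, $H_t=0$, so Lemma 2(c) improves the last bound to
$$|W_t[y^r]|\lesssim hnA^2\le\varepsilon^{16}\rho^{2rn}. \tag{15}$$

The battery is charged during pass $r+1$. Let $\gamma=\varepsilon^8/(\omega n)=o(1)$. Choose a smooth $J$ with $|J'|,|J''|\lesssim1$, such that $J'=-1$ on $(-\infty,\omega(n-\ell)]$ and $J=0$ on $[\omega(n-\ell)+1,\infty)$. Put
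$$\psi^r_t(z)=\gamma\rho^{2rn}J(\arg z),\qquad\arg z\in(\omega s-\pi,\omega s+\pi].$$
We say that *push $r$ is on* at step $t$ if $1\le s\le n$ and $i_t\notin U_r$. Define recursively
$$z^r_t=\sigma^r_t+\sum_{j<t:\ \text{push }r\text{ is on at }j}G_{t-j}\nabla\psi^r_j(Z^r_j).$$

The next lemma shows that this is well defined and that the order has little effect on the result. Let
$$b(s)=\begin{cases}\varepsilon^5\chi(s/\ell),&s\le0,\\[2pt] \Big(\varepsilon^{10}+\dfrac{\varepsilon^8}n\displaystyle\int_0^{\min(s,n)}\beta^{-v}\,dv\Big)^{1/2},&s\ge0,\end{cases}$$
so that $\varepsilon^4\le b(n)\lesssim\varepsilon^4$.

**Lemma 4 (Charging).** *For a suitable $\theta(\varepsilon)$ and all sufficiently small $h$, every shuffled order satisfies*
$$|\rho^{-rn}z^r_t-b(s)\zeta^s|\le\varepsilon^5/10\qquad\text{for all }r,t.$$
*In addition, $|Z^r_t-z^r_t|\lesssim n^{-10}\rho^{rn}$ for $t\le(r+P-1)n$. For $1\le s\le n$,*
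$$|Z^r_t|\ge\tfrac12\varepsilon^5\rho^{rn},\qquad|\arg Z^r_t-\omega s|\le\tfrac14. \tag{16}$$

*Proof.* We use induction on time. The first claim, applied to batteries $r-P,r-2P,\dots$, gives the second. Together they give (16). It remains to advance the first claim.

Let $D_s=\rho^{-rn}z^r_t-b(s)\zeta^s$. This sequence vanishes for $s\le0$, and its force is supported on $0\le s\le n$. In this proof, the constants in $O_\varepsilon(\cdot)$ do not depend on $\theta$.

On $[0,n]$ we have $2bb'=\gamma\omega\beta^{-s}$, $b'=O_\varepsilon(1/n)$ and $b''=O_\varepsilon(1/n^2)$. Thus (7) gives
$$\mathcal F(b(s)\zeta^s)=-\frac{\mathbf i\gamma}{\overline{b(s)\zeta^s}}+o(\gamma),\qquad0<s<n.$$
Since $\nabla\arg z=\mathbf i/\bar z$, the steps fall into three groups.

- If $1\le s\le n-2\ell$ and the push is on, then $|\mathcal FD_s|\le O_\varepsilon(\gamma)|D_s|+o(\gamma)$.
- There are at most $3\ell$ other steps with $0<s<n$. At these, $|\mathcal FD_s|=O_\varepsilon(\gamma)$.
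- At $s=0$ and $s=n$, we have $|\mathcal FD_s|=O_\varepsilon(1/(n\omega^2))$.

Convolve with $G$, and use $|G_j|\lesssim\omega$ and $\gamma\omega\le1/n$. This gives
$$|D_s|\le O_\varepsilon(\theta)+o(1)+\frac{O_\varepsilon(1)}n\sum_{0\le j<\min(s,n)}|D_j|.$$
Grönwall's inequality yields $|D_s|\le O_\varepsilon(\theta)+o(1)$. Choosing $\theta$ and then $h$ small closes the induction. ∎

### B.4 Proof of Proposition 2

A *state* is an initial segment $(i_1,\dots,i_t)$ of a shuffled order. Its point $w$ consists of the four blocks at time $t$. Its value $\phi$ and gradient $q$ are the sums of the following pieces, with each gradient placed in the corresponding coordinate.

| Piece | Value | Gradient |
|---|---|---|
| Clock | $W_t[x]$ | $\mathcal Fx_t$ |
| Register | $\langle K_{t,i_t},u_t\rangle$ | $K_{t,i_t}$ |
| Flag $r$ | $W_t[y^r]$ | $\mathcal Fy^r_t$ |
| Seed $r$ | $W_t[\sigma^r]+\langle\mathcal F\sigma^r_t,Z^r_t-\sigma^r_t\rangle$ | $\mathcal F\sigma^r_t$ |
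| Push $r$, if on | $\psi^r_t(Z^r_t)$ | $\nabla\psi^r_t(Z^r_t)$ |

Only finitely many pieces are nonzero at a state. By construction, $q=\mathcal Fw_t$ and $w_0=w_1$ along every shuffled order. By (16), a push has value $O(\varepsilon^8\rho^{2t})$ and gradient $o(\rho^t)$, and both vanish when $s>n-\ell/2$.

Fix $i$. Consider the triples of all states with $i_t=i$, together with the triple $(0,0,0)$. We verify (6) with $M\lesssim\varepsilon$. Take two states at times $t\le t'$, and write $k=t'-t$ and $\Delta=\|w'-w\|$.

#### Case 1: $k\ge1/\omega$

Put $m=\min(k,1/h)/n$. We first show that
$$\Delta^2\gtrsim(\varepsilon^5+\varepsilon^8m)\rho^{2t'}. \tag{17}$$
If $k\le\varepsilon^{-3}n$, this follows from Lemma 3. Otherwise, at least $m/2$ values of $r$ satisfy
$$(r-1)n\ge\max(t,t'-1/h),\qquad(r+1)n\le t'.$$
These batteries occupy distinct coordinates. By Lemma 4, each such coordinate has modulus $\gtrsim\varepsilon^4\rho^{t'}$ in the later state and $O(n^{-10}\rho^{t'})$ in the earlier one. Since $m\ge\varepsilon^{-3}$, this proves (17).

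By (11), the clock gradients differ by $O(\varepsilon\Delta)$. By (13), (14) and the bound on pushes, all other gradients have total norm $O(\varepsilon^4\rho^{t'})=O(\varepsilon\Delta)$. This proves the first inequality of (6). It also bounds the contribution of the non-clock gradients to the defect by $O(\varepsilon\Delta^2)$.

For the clock defect, use Lemma 2(a) to remove $\operatorname{Re}\lambda$. Then (10) and (11) give $|\Omega(j,j+1)|\lesssim h\rho^{2j}$ and $\Omega(t,t')=o(\rho^{2t'})$. Hence
$$|E[x](t,t')|\lesssim(\varepsilon^{10}m+o(1))\rho^{2t'}.$$

It remains to bound the change in the other values. By (14) and (15), each flag or seed whose force starts and ends strictly between $t$ and $t'$ contributes $O(\varepsilon^{10}\rho^{2rn})$. Only $O(1)$ further pieces change, and each contributes $O(\varepsilon^6\rho^{2t'})$. The total, including the clock defect, is
$$O\big((\varepsilon^6+\varepsilon^{10}m)\rho^{2t'}\big)=O(\varepsilon\Delta^2).$$

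#### Case 2: one triple is $(0,0,0)$

Use the argument of Case 1 with $t=0$. Inequality (17) follows from the last claim of Lemma 3 when $t'\le\varepsilon^{-3}n$, and from the batteries otherwise. The clock defect is now $\frac12\sum_{j=1}^{t'-1}\Omega(j,j+1)$, which obeys the same bound. The other estimates are unchanged.

#### Case 3: $0\le k<1/\omega$

Only $O(1)$ pieces have a nonzero gradient or a changing value, so we check them separately. Put $\tau=\rho^{t'}\omega k\min(1,\omega t')$. Lemma 3 gives
$$\Delta\gtrsim\varepsilon^2\tau,\qquad\text{and}\qquad\Delta\ge n^{-2}\rho^{t'}\ \text{ if }k\ge1. \tag{18}$$

*Clock.* The gradient bound follows from (11). After removing $\operatorname{Re}\lambda$, Lemma 2(b) and (10) bound the defect by $O((h/\omega)\tau^2)=o(\Delta^2)$.

*Register.* If $k=0$, both triples come from the same linear function. If $k\ge1$, the gradients are $O(n^{-4}\rho^{t'})=o(\Delta)$, and the defect is $O(n^{-7}\rho^{2t'})=o(\Delta^2)$.

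*Seed $r$.* If $k=0$, both triples come from the same affine function. Suppose $k\ge1$ and the force is nonzero somewhere in $[t,t']$. Then $t'\le rn$ and $\omega t'\ge1$. In both states, $Z^r$ equals $\sigma^r$ up to $O(n^{-10}\rho^t)$. By (14) and Lemma 2(b), the gradients differ by $O(\varepsilon^5\tau)$ and the defect is $O(\varepsilon^{10}\tau^2+n^{-10}\rho^{2t})$. Now apply (18).

*Flag $r$.* Suppose its force is nonzero somewhere in $[t,t']$. Both times then lie in $(rn-\ell,(r+1)n+\ell]$, so the two states determine sets $U_r$ and $U'_r$. By (14) and Lemma 2(b),
$$|\mathcal Fy^r_{t'}-\mathcal Fy^r_t|\lesssim\varepsilon^3\tau\lesssim\varepsilon\Delta,\qquad|E[y^r](t,t')|\lesssim\varepsilon^6\tau^2\lesssim\varepsilon^2\Delta^2.$$
This suffices when $U_r=U'_r$.

If $U_r\ne U'_r$, the two flags occupy different coordinates, so
$$\Delta\ge\max(|y^r_t|,|y^r_{t'}|). \tag{19}$$
We also have $\Delta\ge n^{-6}\rho^t$, by (12) when $k=0$ and by (18) otherwise. Thus (13) bounds both gradients by $O(\varepsilon\Delta)$. The defect equals $E[y^r](t,t')+\frac12\Omega(t,t')$, with $\Omega$ computed for $y^r$. By (19), it is $O(\varepsilon\Delta^2)$.

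*Push $r$.* Suppose first that it is on in both states. By (16), the two arguments differ by at most $3/2$. The segment joining the two battery points therefore admits a common branch of the argument and stays at distance $\gtrsim\varepsilon^5\rho^{rn}$ from zero. Along it, the push potential has Hessian $O(\gamma\varepsilon^{-10})=o(1)$, which gives (6).

The remaining possibility is that the push is off in one state and has a nonzero value or gradient in the other. In the latter state, $1\le s\le n-\ell/2$ and $i\notin U_r$. We claim that $i\in U_r$ in the state where it is off. That state lies either in pass $r+1$ or in the last $\ell$ steps of pass $r$. In the first case, the claim is the definition of being off. In the second, it holds because **an index used in the last $\ell$ steps of a pass has not been used earlier in that pass**.

The two states therefore have different sets $U_r$, and (19) gives $\Delta\gtrsim\varepsilon^3\rho^t$. The push has value $O(\varepsilon^8\rho^{2t})=O(\varepsilon^2\Delta^2)$ and gradient $o(\Delta)$, as required.

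#### Conclusion

Lemma 1 supplies functions $\phi_i$ with $O(\varepsilon)$-Lipschitz gradients and $\nabla\phi_i(0)=0$. By induction, the solution of (5) follows the prescribed trajectory for every shuffled order. All four blocks are finite-dimensional.

Case 2 gives $\|w_t\|\gtrsim\varepsilon^{5/2}\rho^t$, while $\|w_1\|\lesssim1$. For small $\varepsilon$ this is the claimed growth. Finally,
$$\sum_{t=1}^Tx_t(\xi)=\frac{\omega\zeta_+^{T+1}}{(\zeta_+-1)^2}+O(1/\omega),$$
so $\|\bar w_T\|\gtrsim\rho^T/(\omega T)$ for large $T$. ∎

## C Proofs for random reshuffling

In a long pass, damping outweighs any energy gained at the boundary between passes. In a short pass, there is too little time to amplify the effect of a single sample. The second argument uses a swap coupling, as in Nagaraj et al. (2019).

*Proof of Theorem 2.* Rescale so that $L=1$, and write $\mu=1/\kappa$. In this appendix, let
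$$\omega=\sqrt{h\eta},\qquad a=h/\omega\le1,\qquad p_t=(w_t-w_{t-1})/\omega,\qquad X_t=(w_t,p_t).$$
The hypothesis gives $h\le\omega\le\eta\le c_\kappa$, and we take $c_\kappa$ small. The update is
$$p_{t+1}=\beta p_t-\omega g_t,\qquad w_{t+1}=w_t+\omega p_{t+1}. \tag{20}$$

For an average $F$ of some of the components, define
$$V_F(X)=F(w)+\tfrac14\|p\|^2+\tfrac14\|p+aw\|^2.$$
Then $\frac\mu4\|X\|^2\le V_F(X)\le\|X\|^2$, and $V_F$ is $O(1)$-smooth. By (20),
$$X_{t+1}-X_t=(\omega p_t,\,-hp_t-\omega g_t)+O(\omega^2\|X_t\|).$$
Expanding $V_F$ and using $\langle\nabla F(w),w\rangle\ge\mu\|w\|^2$ gives
$$V_F(X_{t+1})\le V_F(X_t)-\frac{\mu h}2\|X_t\|^2+\omega\Big\langle\nabla F(w_t)-g_t,\ p_t+\frac a2w_t\Big\rangle+O(\omega^2\|X_t\|^2). \tag{21}$$
Since $\omega^2\le c_\kappa h$, the last term can be absorbed into the negative one. Let $K=\frac8\mu\log\frac4\mu$.

**Long passes: $hn\ge K$.** Let $F_t$ be the average of the components not yet used in the current pass before step $t$. With $F=F_t$, the inner product in (21) has conditional mean zero.

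Unless $t$ ends the pass, we next replace $F_t$ by $F_{t+1}$. The point $\hat w=w_t+\omega\beta p_t$ is determined before step $t$, so $F_{t+1}(\hat w)$ has conditional mean $F_t(\hat w)$. Since $w_{t+1}-\hat w=-\omega^2g_t$, the replacement costs $O(\omega^2\|X_t\|^2)$ in expectation.

For small $c_\kappa$, the expected energy therefore contracts by $1-\mu h/4$ at each step within a pass. The first $j$ steps of a pass multiply $\mathbb E\|X\|^2$ by at most $\frac4\mu e^{-\mu hj/4}$. For a complete pass this is at most $e^{-\mu hn/8}$. Multiplying over passes proves the claim.

**Short passes: $hn<K$.** Use $F=f$, and put $Q_i(X)=\langle\nabla f_i(w),p+aw/2\rangle$. For a position $j$ in the pass containing $t$, let $X_t^{(j)}$ be the state obtained by swapping $i_j$ and $i_t$. The swap preserves the law of the order, so $\mathbb EQ_{i_j}(X_t)=\mathbb EQ_{i_t}(X_t^{(j)})$. The expected inner product in (21) is therefore
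$$\frac1n\sum_j\mathbb E\big[Q_{i_t}(X_t^{(j)})-Q_{i_t}(X_t)\big].$$

If $j\ge t$, then $X_t^{(j)}=X_t$. For $j<t$, note that each map (20) fixes zero and differs from the identity by an $O(\omega)$-Lipschitz map. The swap creates a discrepancy $O(\omega\|X_j\|)$, and each later step changes norms and distances by a factor $1\pm O(\omega)$. Hence
$$\|X_t^{(j)}-X_t\|\lesssim\omega e^{O(\omega n)}\|X_t\|.$$
Moreover,
$$\omega n\le K\sqrt{\eta/h}\le K\sqrt{c_\kappa}\log(1/h).$$
For small $c_\kappa$ the exponential is thus at most $h^{-1/2}$. In particular $\|X_t^{(j)}\|\lesssim\|X_t\|$.

Since $|Q_i(X)-Q_i(X')|\lesssim(\|X\|+\|X'\|)\|X-X'\|$, the inner-product term of (21) has expectation at most $O(\omega^2h^{-1/2})\,\mathbb E\|X_t\|^2$. Finally,
$$\omega^2h^{-1/2}\le c_\kappa h\cdot\sqrt h\log^2(1/h)\le3c_\kappa h.$$
For small $c_\kappa$, we obtain $\mathbb EV_f(X_{t+1})\le(1-\mu h/4)\,\mathbb EV_f(X_t)$ at every step. The bounds on $V_f$ and $p_1=0$ complete the proof. ∎
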